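\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{exmp}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hI}{\widehat{I}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{Gradient Based Clustering Has Finite Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient based clustering alternates between assigning data points to their nearest centers and moving the centers by one gradient step. Armacki, Bajovic, Jakovetic and Kar proved that, for smooth, convex and coercive losses, the centers converge to a fixed point. We prove that the centers travel a finite total distance, or equivalently, that the gradient norms are summable. The distance is at most the diameter of the trajectory times an explicit constant, which depends only on the dimension, the numbers of clusters and data points, and the normalized step-size. The result covers every admissible step-size, and needs neither the metric axioms nor a Kurdyka--{\L}ojasiewicz (KL) inequality. Without coercivity, the only other possibility is that the iterates tend to infinity. It follows that only $o(1/\epsilon)$ iterations have gradient norm above $\epsilon$. Summability is optimal, since every positive, non-increasing, summable sequence occurs as the sequence of gradient norms. The proof rests on a geometric inequality for arbitrary finite sequences in $\R^n$, and shows more generally that the standard sufficient decrease and relative error conditions give finite length for bounded sequences that switch among finitely many convex functions. This extends the guarantee to preconditioned, momentum and non-smooth center updates.
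\end{abstract}

\section{Introduction}

Center based clustering describes a dataset by $K$ representatives, chosen to minimize a loss between each data point and its nearest representative. Lloyd's algorithm \cite{lloyd} and its Bregman extension \cite{banerjee} alternate between assigning points and recomputing means. For other losses, such as the Huber loss \cite{huberclust}, the best center of a cluster has no closed form. Armacki, Bajovic, Jakovetic and Kar \cite{gbc} therefore proposed to move the centers by a single gradient step per iteration. Their main result, \cite[Theorem~1]{gbc}, concerns coercive losses that are monotone in a metric and yield a cost with $1/L$-co-coercive gradients. It states that for every step-size $\alpha<2/L$ and every initialization, the centers converge to a fixed point.

That theorem is qualitative. Its proof shows that the \emph{squares} of the step lengths are summable, which leaves open whether the centers travel infinitely far on the way to their limit. The question does not reduce to one about gradient descent on a convex function. The analysis in \cite{gbc} shows that the clusterings eventually stay in the set of those that are optimal for the limit, but not that they become constant, and it gives no bound on the motion before that time.

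In this paper we prove that the step lengths themselves are summable, with a bound that is uniform over all admissible losses, weights and datasets of a given size (Theorem~\ref{thm:main}). We obtain convergence rates for the gradients and the cost, and show that their exponents cannot be improved. The hypotheses are weaker than in \cite{gbc}: the assignment rule need not come from a metric, and coercivity serves only to rule out $\|x_t\|\to\infty$. The length bound is an instance of a general result on descent sequences (Theorem~\ref{thm:descent}), which also handles center updates outside the framework of \cite{gbc}.

Three lines of earlier work are relevant. The first concerns clustering itself. The argument of \cite{gbc}, which builds on \cite{karswenson}, was extended to networks in \cite{dgc}, see also \cite{dgcinit}. The conclusion there is again asymptotic convergence of the centers. Ding, Chen, Wang and Yin \cite[Theorem~4.6]{ding} analyze a version with cluster-dependent step-sizes. For smooth losses, they bound the average squared gradient over $T$ iterations by $O(1/T)$, which amounts to $O(1/\epsilon^2)$ iterations for gradient norm $\epsilon$. Li, Metel and Takeda \cite{lmt} address the separate question of local optimality, for Lloyd's algorithm with Bregman losses.

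The second line obtains finite length from the KL inequality. Attouch, Bolte and Svaiter \cite{abs} do so for bounded sequences that satisfy a sufficient decrease, a relative error and a continuity condition. Their approach suits semi-algebraic losses, including the squared and Huber losses, and its bounds depend on a desingularizing function of the particular problem. However, smooth convex functions can violate the KL inequality \cite{bdlm}, so it cannot be taken for granted under the hypotheses of \cite{gbc}. We adopt the two descent conditions of \cite{abs} and show that, for finitely many convex functions, the KL inequality is unnecessary.

The third line, which is closest to our proof, studies self-contracted curves. Manselli and Pucci \cite{mp} bounded the length of steepest descent curves by tracking the mean width of the convex hull of the remaining trajectory; see \cite{dddl}, \cite{st}, \cite{ddd} for extensions. Gupta, Balakrishnan and Ramdas \cite{gbr} and B\"ohm and Daniilidis \cite{bd} deduced length bounds for gradient descent on \emph{one} convex function, with $\alpha\le 1/L$ or, in \cite{bd}, with backtracking. Self-contractedness can fail for longer steps, and reassignments change the function being minimized. Convergence alone does not settle the matter either: Nesterov's flow on a convex function can converge along a path of infinite length \cite{ryu}. We keep the idea from \cite{mp} of averaging the support function of the remaining trajectory, and use it to prove an inequality valid for \emph{every} finite sequence (Lemma~\ref{lm:geom}). To our knowledge, this inequality is new, and so is Theorem~\ref{thm:descent}, even for a single convex function.

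\textbf{Paper organization}. Section~\ref{sec:problem} sets up the clustering problem, and Section~\ref{sec:method} recalls the algorithm. The main results are stated and proved in Section~\ref{sec:analysis}. Section~\ref{sec:updates} treats other center updates, and Section~\ref{sec:conclusion} closes with open questions. The example establishing optimality is in the Appendix.

\textbf{Notation}. We write $[K]=\{1,\dots,K\}$ and $\R_+=[0,\infty)$. Norms and inner products are Euclidean. The convex and affine hulls of a set are denoted by $\conv$ and $\aff$, and $\partial$ is the convex subdifferential. Gradients and subdifferentials are taken in the first argument. The closed unit ball of $\R^n$ is $B$, the $k$-dimensional volume is $\vol_k$, and $\omega_k$ is the volume of the unit ball of $\R^k$. By convention, a point has $\vol_0$ equal to $\omega_0=1$. As in \cite{gbc}, $x_t(i)$ and $C_t(i)$ are center $i$ and cluster $i$ at iteration $t$.

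\section{Problem formulation}\label{sec:problem}

Let $\D\subset\R^d$ consist of $N$ points, with weights $p_y>0$ summing to one, and let $K\ge2$. A clustering is a tuple $C=(C(1),\dots,C(K))$ of disjoint, possibly empty sets with union $\D$. For a loss $f:\R^d\times\D\to\R_+$ and centers $x=(x(1),\dots,x(K))\in\R^{Kd}$, put
\begin{equation*}
J(x,C)=\sum_{i\in[K]}\sum_{y\in C(i)}p_yf(x(i),y),\qquad F(x)=\min_C J(x,C).
\end{equation*}
The clustering problem is to minimize $F$. Points are assigned to centers by means of a second function $g:\R^d\times\D\to\R_+$.

\begin{assumption}\label{as:order}
For each $y\in\D$, the function $g(\cdot,y)$ is continuous, and $g(u,y)\le g(v,y)$ implies $f(u,y)\le f(v,y)$.
\end{assumption}

\begin{assumption}\label{as:convex}
For each $y\in\D$, the function $f(\cdot,y)$ is convex.
\end{assumption}

\begin{remark}
In \cite{gbc}, $g$ must be a metric, and its continuity is used in the proofs. We retain only continuity, and need it only to identify the limit as a fixed point. In particular, $g=f$ is allowed for every convex loss.
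\end{remark}

\begin{exmp}
The squared Euclidean, Huber and $K$-medians losses satisfy both assumptions with $g(u,y)=\|u-y\|$. With $g=f$, so do asymmetric convex losses, and non-coercive ones such as the mixed linear regression loss $f(u,y)=(\langle u,y\rangle-r_y)^2$, where $r_y$ is the response attached to $y$.
\end{exmp}

\section{The method}\label{sec:method}

Let $U_x$ be the set of clusterings $C$ such that $g(x(i),y)\le g(x(j),y)$ for all $i,j\in[K]$ and $y\in C(i)$. By Assumption~\ref{as:order},
\begin{equation}\label{eq:U}
J(x,C)=F(x)\quad\text{for all } C\in U_x .
\end{equation}
Given any $x_0\in\R^{Kd}$, the algorithm of \cite{gbc} repeats two steps for $t=0,1,\dots$
\begin{enumerate}
\item \textit{Cluster reassignment}: with ties broken arbitrarily, choose
\begin{equation}\label{eq:assign}
C_{t+1}\in U_{x_t}.
\end{equation}
\item \textit{Center update}: with a step-size $\alpha>0$, set
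\begin{equation}\label{eq:step}
x_{t+1}=x_t-\alpha G_t,\qquad G_t\coloneqq\nabla J(x_t,C_{t+1}).
\end{equation}
\end{enumerate}
We put $C_0=C_1$, so that $J(x_0,C_0)=F(x_0)$. Two further assumptions are invoked where indicated.

\begin{assumption}\label{as:smooth}
For every clustering $C$, the function $J(\cdot,C)$ is differentiable, with $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:coercive}
For each $y\in\D$, $f(u,y)\to\infty$ as $\|u\|\to\infty$.
\end{assumption}

\begin{remark}
The co-coercivity assumption of \cite{gbc} implies Assumptions~\ref{as:convex} and~\ref{as:smooth}. Indeed, a co-coercive gradient is $L$-Lipschitz and monotone, so each $J(\cdot,C)$ is convex, and taking $C(1)=\{y\}$ shows that $f(\cdot,y)$ is convex.
\end{remark}

Under Assumption~\ref{as:coercive}, the following set, which is known before the algorithm is run, is bounded:
\begin{equation*}
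Q=\{x_0(1),\dots,x_0(K)\}\cup\bigcup_{y\in\D}\{u\in\R^d:\ p_yf(u,y)\le F(x_0)\}.
\end{equation*}

\section{Convergence analysis}\label{sec:analysis}

We need two definitions. The first is the notion of fixed point from \cite{gbc}, written so as to allow non-smooth losses. The second adapts the conditions of \cite{abs} to a finite family of functions.

\begin{definition}
A pair $(x_*,C)$ is a fixed point if $C\in U_{x_*}$ and $0\in\partial J(x_*,C)$. We then also call $x_*$ a fixed point.
\end{definition}

\begin{definition}
Let $E_1,\dots,E_M:\R^n\to\R_+$ be convex. Consider points $X_t\in\R^n$ with labels $m_t\in[M]$, and write $\Delta_t=\|X_{t+1}-X_t\|$. We call $\{(X_t,m_t)\}$ a descent sequence with constants $a,b>0$ if, for all $t\ge0$,
\begin{gather}
E_{m_{t+1}}(X_{t+1})+a\Delta_t^2\le E_{m_t}(X_t),\label{eq:H1}\\
\|\xi_{t+1}\|\le b\Delta_t\quad\text{for some }\xi_{t+1}\in\partial E_{m_{t+1}}(X_{t+1}).\label{eq:H2}
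\end{gather}
Its ratio is $\theta=\min\{1,a/b\}$.
\end{definition}

Our bounds are expressed through the constants
\begin{equation*}
q_n=4(5n+6)^n,\qquad A_n(\epsilon)=\Big(\frac{2^{n+4}}{\epsilon}\Big)^{q_n},\qquad \Gamma(n,M,\theta)=\Big(\frac{2^{n+5}M}{\theta}\Big)^{q_n+1}.
\end{equation*}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:order}--\ref{as:smooth} hold, let $0<\alpha<2/L$, and put $c=\alpha(1-\alpha L/2)$. Run \eqref{eq:assign}--\eqref{eq:step} from any $x_0$, and let $M\le K^N$ be the number of distinct clusterings that occur. Then either $\|x_t\|\to\infty$, or $R=\diam\{x_t:t\ge0\}$ is finite and the following statements hold.
\begin{enumerate}
\item The trajectory has finite length:
\begin{equation*}
\sum_{t=0}^\infty\|x_{t+1}-x_t\|=\alpha\sum_{t=0}^\infty\|G_t\|\le\Gamma\Big(Kd,M,\frac{2-\alpha L}{6}\Big)R .
\end{equation*}
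\item The centers converge to a point $x_*$, and $(x_*,C_t)$ is a fixed point for all large $t$.
\item For every $\epsilon>0$, the number of iterations with $\|G_t\|\ge\epsilon$ is at most $M\big(1+\frac{2R}{c\epsilon}\big)$. As $\epsilon\to0$, this number is $o(1/\epsilon)$.
\item The gaps $F(x_t)-F(x_*)$ are non-negative, summable, and $o(1/t)$.
\end{enumerate}
If Assumption~\ref{as:coercive} holds as well, then $R\le\sqrt K\diam Q<\infty$, so that 1)--4) hold for every initialization.
\end{theorem}

Statement 2), under Assumption~\ref{as:coercive} and for a metric $g$, is the result of \cite{gbc}. Statement 1) upgrades $\sum_t\|G_t\|^2<\infty$ to $\sum_t\|G_t\|<\infty$. No faster decay can be guaranteed: by Lemma~\ref{lm:sharp} in the Appendix, every positive, non-increasing, summable sequence equals $\{\|G_t\|\}$ for some instance of the setting of \cite{gbc}. Statement 3) improves the dependence on $\epsilon$ from the order $1/\epsilon^2$, given by the arguments of \cite{gbc} and \cite{ding}, to the optimal exponent. The older bound needs no convexity and has no factor $M$, so it can still be the better one for moderate $\epsilon$.

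The length bound is a special case of the next theorem.

\begin{theorem}\label{thm:descent}
Let $\{(X_t,m_t)\}$ be a descent sequence with ratio $\theta$, for $M$ convex functions on $\R^n$. Then, for every $T\ge1$,
\begin{equation}\label{eq:length}
\sum_{t=0}^{T-1}\|X_{t+1}-X_t\|\le\Gamma(n,M,\theta)\diam\{X_0,\dots,X_T\}.
\end{equation}
Moreover, either $\|X_t\|\to\infty$, or $\{X_t\}$ is bounded, has finite length, and converges.
\end{theorem}

We prove both theorems through a sequence of lemmas. The plan is as follows. By convexity, each iterate is separated from the convex hull of the later iterates with the same label. For one label, we show that these separation distances add up to at most an arbitrarily small fraction of the total length, plus a multiple of the diameter. Since the fraction is arbitrary, it can still be absorbed after summing over all $M$ labels.

The first three lemmas concern an arbitrary sequence $z_0,\dots,z_T\in\R^n$. Let $\sigma_t=\sum_{j<t}\|z_{j+1}-z_j\|$, so that $\Lambda=\sigma_T$ is its length, and let $R$ be its diameter. Define
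\begin{equation*}
h_t=\dist\big(z_t,\conv\{z_{t+1},\dots,z_T\}\big)\ \ (t<T),\qquad \varphi_t(u)=\max_{t\le j\le T}\langle u,z_j\rangle\ \ (t\le T).
\end{equation*}
The function $\varphi_t(u)$ is convex in $u$ and non-increasing in $t$. A \emph{block} is an interval $I=[s,e]$ with integer endpoints $0\le s<e\le T$. Two blocks are \emph{non-overlapping} if they share at most an endpoint. The length and the depth of a block are
\begin{equation*}
\ell(I)=\sigma_e-\sigma_s,\qquad \rho(I)=\max_{u\in B}\big(\varphi_s(u)-\varphi_e(u)\big).
\end{equation*}
Directly from the definition of $\varphi$,
\begin{equation}\label{eq:attain}
\varphi_s(u)>\varphi_e(u)\quad\Longrightarrow\quad\varphi_s(u)=\langle u,z_t\rangle\ \text{ for some } s\le t<e .
\end{equation}
Together with $\varphi_e(u)\ge\langle u,z_e\rangle$, this gives
\begin{equation}\label{eq:rho}
0\le\rho(I)\le\min\{\ell(I),R\}.
\end{equation}
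The depth is monotone under inclusion of blocks. The dual formula for the distance to a compact convex set gives $\rho([t,t+1])=h_t$.

\begin{definition}
Let $k\in\{0,\dots,n\}$ and $\gamma>0$. A block $I=[s,e]$ is $(k,\gamma)$-exposed if $\ell(I)>0$ and there is a compact convex set $S\subset B$ of dimension $k$, called a witness, such that
\begin{equation*}
\vol_k(S)\ge\gamma\omega_k\qquad\text{and}\qquad\varphi_s(u)-\varphi_e(u)\ge\gamma\ell(I)\quad\text{for all }u\in S .
\end{equation*}
\end{definition}

Our first lemma says that the depths of exposed blocks accumulate, provided that their witnesses lie near a common affine subspace.

\begin{lemma}\label{lm:flat}
Let $I_1,\dots,I_j$, $j\ge1$, be non-overlapping $(k,\gamma)$-exposed blocks contained in a block $\hI$, with witnesses $S_1,\dots,S_j$. Let $\kappa\in(0,1/2]$, and suppose that all points of all the $S_i$ are within distance $\kappa$ of a $k$-dimensional affine subspace $V$. Then
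\begin{equation*}
2^{-n}\gamma^2\sum_{i=1}^j\ell(I_i)\le2\rho(\hI)+2\kappa\ell(\hI).
\end{equation*}
\end{lemma}
\begin{proof}
Consider the potential
\begin{equation*}
\Psi_t(u)=\min_{\|w\|\le\kappa}\big\{\varphi_t(u+w)-\langle w,z_t\rangle-\kappa\sigma_t\big\}.
\end{equation*}
For fixed $w$, the expression in braces is non-increasing in $t$, because $|\langle w,z_{t+1}-z_t\rangle|\le\kappa(\sigma_{t+1}-\sigma_t)$. Hence $\Psi_t(u)$ is non-increasing in $t$.

We first bound its decrease over $I_i=[s,e]$, for $u\in S_i+\kappa B$. Choose $w$ with $\|w\|\le\kappa$ and $u+w\in S_i$. By \eqref{eq:attain}, $\varphi_s(u+w)=\langle u+w,z_t\rangle$ for some $s\le t<e$. Therefore
\begin{equation*}
\Psi_e(u)\le\langle u+w,z_t\rangle-\gamma\ell(I_i)-\langle w,z_e\rangle-\kappa\sigma_e\le\langle u,z_t\rangle-\kappa\sigma_t-\gamma\ell(I_i).
\end{equation*}
On the other hand, $\varphi_t(u+w')\ge\langle u+w',z_t\rangle$ for every $w'$, so $\Psi_s(u)\ge\Psi_t(u)\ge\langle u,z_t\rangle-\kappa\sigma_t$. Thus
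\begin{equation}\label{eq:drop}
\Psi_s(u)-\Psi_e(u)\ge\gamma\ell(I_i)\quad\text{for all }u\in S_i+\kappa B .
\end{equation}

Next we find one vector $u$ that serves many blocks. Every set $S_i+\kappa B$ is contained in
\begin{equation*}
\Omega=\{u\in\R^n:\ \|u\|\le2,\ \dist(u,V)\le2\kappa\}.
\end{equation*}
This set lies in the product of a $k$-dimensional ball of radius $2$, parallel to $V$, and an $(n-k)$-dimensional ball of radius $2\kappa$, orthogonal to $V$. Likewise, $S_i+\kappa B$ contains the product of $S_i$ and an $(n-k)$-dimensional ball of radius $\kappa$, orthogonal to $\aff S_i$. Hence
\begin{equation*}
\vol_n(\Omega)\le2^n\omega_k\omega_{n-k}\kappa^{n-k},\qquad\vol_n(S_i+\kappa B)\ge\gamma\omega_k\omega_{n-k}\kappa^{n-k}.
\end{equation*}
Averaging over $\Omega$ yields a vector $u$ with
\begin{equation}\label{eq:average}
\sum_{i:\,u\in S_i+\kappa B}\ell(I_i)\ge2^{-n}\gamma\sum_{i=1}^j\ell(I_i).
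\end{equation}
The right side is positive, so $u$ lies in some $S_i+\kappa B$, and $\|u\|\le1+\kappa$.

Write $\hI=[\hat s,\hat e]$. By \eqref{eq:drop}, \eqref{eq:average} and the monotonicity of $\Psi_t(u)$,
\begin{equation*}
2^{-n}\gamma^2\sum_{i=1}^j\ell(I_i)\le\Psi_{\hat s}(u)-\Psi_{\hat e}(u).
\end{equation*}
Let $w$ attain the minimum that defines $\Psi_{\hat e}(u)$. Using the same $w$ at time $\hat s$, and $\|u+w\|\le1+2\kappa\le2$, we get
\begin{equation*}
\Psi_{\hat s}(u)-\Psi_{\hat e}(u)\le\varphi_{\hat s}(u+w)-\varphi_{\hat e}(u+w)+\langle w,z_{\hat e}-z_{\hat s}\rangle+\kappa\ell(\hI)\le2\rho(\hI)+2\kappa\ell(\hI).\qedhere
\end{equation*}
\end{proof}

The second lemma treats the opposite situation. If a deep block contains two witnesses that are not aligned, then it has a witness of higher dimension.

\begin{lemma}\label{lm:lift}
Let $0<\gamma\le2^{-n-4}$ and $\kappa=\gamma^4$. Let $\hI$ be a block with $\rho(\hI)\ge\kappa\ell(\hI)$. Suppose that $\hI$ contains $(k,\gamma)$-exposed blocks with witnesses $S$ and $S'$, and that $\dist(v,\aff S)>\kappa$ for some $v\in S'$. Then $k<n$, and $\hI$ is $(k+1,\gamma^{5n+6})$-exposed.
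\end{lemma}
\begin{proof}
Since $v\notin\aff S$, we have $k<n$. Write $\hI=[\hat s,\hat e]$ and $\ell=\ell(\hI)>0$. Let $u_0\in B$ attain $\rho(\hI)>0$. By \eqref{eq:attain}, $\varphi_{\hat s}(u_0)=\langle u_0,z_t\rangle$ for some $\hat s\le t<\hat e$. The function
\begin{equation*}
\chi(u)=\langle u,z_t\rangle-\varphi_{\hat e}(u)
\end{equation*}
is concave, satisfies $\chi\le\varphi_{\hat s}-\varphi_{\hat e}$, and has $\chi(u_0)\ge\kappa\ell$.

Let $u$ belong to a witness of a block $[s,e]\subset\hI$. By \eqref{eq:attain}, $\varphi_{\hat e}(u)\le\varphi_s(u)=\langle u,z_{t'}\rangle$ for some $s\le t'<e$. So $\chi(u)\ge-\|z_t-z_{t'}\|\ge-\ell$. By concavity, $\chi\ge-\ell$ on the $(k+1)$-dimensional pyramid $P=\conv(S\cup\{v\})\subset B$.

Put $\lambda=\gamma^5\le\kappa/4$ and $\widehat S=(1-\lambda)u_0+\lambda P\subset B$. For $u\in\widehat S$, concavity gives
\begin{equation*}
\varphi_{\hat s}(u)-\varphi_{\hat e}(u)\ge\chi(u)\ge\big((1-\lambda)\kappa-\lambda\big)\ell\ge\frac{\kappa}{2}\ell\ge\gamma^{5n+6}\ell .
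\end{equation*}
The pyramid has base $S$ and height greater than $\kappa$. Using $k+1\le n$, $\omega_{k+1}\le2\omega_k$ and $\gamma\le1/(2n)$, we obtain
\begin{equation*}
\vol_{k+1}(\widehat S)\ge\lambda^{k+1}\frac{\gamma\omega_k\kappa}{k+1}\ge\frac{\gamma^{5n+5}}{2n}\,\omega_{k+1}\ge\gamma^{5n+6}\omega_{k+1}.
\end{equation*}
Hence $\widehat S$ is the required witness.
\end{proof}

The dimension of a witness can increase only $n$ times. This yields our key inequality.

\begin{lemma}\label{lm:geom}
For every sequence $z_0,\dots,z_T\in\R^n$, of length $\Lambda$ and diameter $R$, and every $\epsilon\in(0,1]$,
\begin{equation*}
\sum_{t=0}^{T-1}\dist\big(z_t,\conv\{z_{t+1},\dots,z_T\}\big)\le\epsilon\Lambda+A_n(\epsilon)R .
\end{equation*}
\end{lemma}
\begin{proof}
Set $\gamma_0=2^{-n-4}\epsilon$ and $\gamma_{k+1}=\gamma_k^{5n+6}$, so that $\gamma_n^4=1/A_n(\epsilon)$. Suppose that the inequality fails. Since $\sum_th_t\le\Lambda$, we then have $\Lambda>0$ and
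\begin{equation}\label{eq:contrary}
\sum_th_t>\epsilon\Lambda,\qquad R<\gamma_n^4\Lambda\le\gamma_k^4\Lambda\quad(0\le k\le n).
\end{equation}
Let $\mathcal P_k$ be the statement that there are non-overlapping $(k,\gamma_k)$-exposed blocks of total length at least $\gamma_k\Lambda$. We show that $\mathcal P_0$ holds, and that $\mathcal P_k$ implies both $k<n$ and $\mathcal P_{k+1}$. This gives a contradiction at $k=n$.

\emph{The statement $\mathcal P_0$.} The indices with $h_t\le\frac\epsilon2\|z_{t+1}-z_t\|$ contribute at most $\epsilon\Lambda/2$ to $\sum_th_t$. By \eqref{eq:contrary} and \eqref{eq:rho}, the blocks $[t,t+1]$ belonging to the other indices have total length at least $\epsilon\Lambda/2\ge\gamma_0\Lambda$. Each of them is $(0,\gamma_0)$-exposed, with a vector attaining $\rho([t,t+1])=h_t$ as its one-point witness.

\emph{The induction step.} Assume $\mathcal P_k$, and write $\gamma=\gamma_k$ and $\kappa=\gamma^4$. List the exposed blocks in order of time, fix a witness for each, and divide the list into consecutive groups as follows. Open a group with the first unused block, and let $V$ be the affine hull of its witness. Add the following blocks one at a time. Close the group as soon as the witness of the block just added contains a point at distance greater than $\kappa$ from $V$. Every group is closed, except possibly the last one. To each group associate its span $\hI$, the smallest block containing its members. The spans are non-overlapping.

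Lemma~\ref{lm:flat} applies to the members of a group other than its closing block. A closing block $I$ satisfies $2^{-n}\gamma^2\ell(I)\le\gamma\ell(I)\le\rho(I)\le\rho(\hI)$. So every group satisfies
\begin{equation*}
2^{-n}\gamma^2\sum_{I\text{ in the group}}\ell(I)\le3\rho(\hI)+2\kappa\ell(\hI).
\end{equation*}
Summing over the groups, and using $\mathcal P_k$ and $\gamma\le2^{-n-4}$, we find
\begin{equation*}
16\kappa\Lambda\le2^{-n}\gamma^3\Lambda\le3\sum_{\hI}\rho(\hI)+2\kappa\Lambda .
\end{equation*}
Thus the spans have total depth at least $4\kappa\Lambda$. Discard the last group if it is not closed. Its span has depth at most $R<\kappa\Lambda$, by \eqref{eq:rho} and \eqref{eq:contrary}. Discard also all groups with $\rho(\hI)<\kappa\ell(\hI)$. Their spans have total depth at most $\kappa\Lambda$. The remaining spans have total depth, and hence total length, at least $2\kappa\Lambda\ge\gamma_{k+1}\Lambda>0$. Each of them satisfies the hypotheses of Lemma~\ref{lm:lift}, with $S$ and $S'$ the witnesses of the opening and closing blocks. Therefore $k<n$, and $\mathcal P_{k+1}$ holds.
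\end{proof}

\begin{remark}
The term $\epsilon\Lambda$ cannot be dropped when $n\ge2$. Nested polygons, in the spirit of the counterexample in \cite{bdlm}, show this. For large $m$, list the vertices of regular $m$-gons inscribed in concentric circles of radii $\cos^j(2\pi/m)$, for $j=0,\dots,m^2$. The radii stay bounded away from zero, and a non-final vertex on the circle of radius $r$ has $h_t\ge r(1-\cos(2\pi/m))$. So $\sum_th_t$ grows at least linearly in $m$, while $R\le2$.
\end{remark}

We now apply Lemma~\ref{lm:geom} to a descent sequence, one label at a time.

\begin{lemma}\label{lm:labels}
Let $\{(X_t,m_t)\}$ be as in Theorem~\ref{thm:descent}, and let $\T$ be a non-empty finite set of positive integers. Suppose that the points $X_t$, $t\in\T$, taken in order of time, form a sequence of length at most $\Lambda$ and diameter at most $R$. Then, for every $\epsilon\in(0,1]$,
\begin{equation*}
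\sum_{t\in\T}(2\Delta_t-\Delta_{t-1})\le\frac M\theta\big(\epsilon\Lambda+A_n(\epsilon)R\big)+2M\max_{t\in\T}\Delta_t .
\end{equation*}
\end{lemma}
\begin{proof}
Fix a label $m$ for which $\T_m=\{t\in\T:m_t=m\}$ is non-empty. Let $t\in\T_m$ be other than its largest element, and let $h_t$ be the distance from $X_t$ to $Z_t=\conv\{X_s:s\in\T_m,\ s>t\}$. For $s\in\T_m$ with $s>t$, the subgradient inequality and \eqref{eq:H1} give
\begin{equation*}
\langle\xi_t,X_t-X_s\rangle\ge E_m(X_t)-E_m(X_s)=E_{m_t}(X_t)-E_{m_s}(X_s)\ge a\Delta_t^2 .
\end{equation*}
By linearity, $\langle\xi_t,X_t-z\rangle\ge a\Delta_t^2$ for all $z\in Z_t$. Taking $z$ nearest to $X_t$ and using \eqref{eq:H2}, we get $a\Delta_t^2\le b\Delta_{t-1}h_t$. Hence
\begin{equation*}
2\Delta_t\le2\sqrt{\Delta_{t-1}h_t/\theta}\le\Delta_{t-1}+h_t/\theta .
\end{equation*}
Passing to a subsequence increases neither length nor diameter. By Lemma~\ref{lm:geom}, applied to $\{X_t\}_{t\in\T_m}$, these distances $h_t$ sum to at most $\epsilon\Lambda+A_n(\epsilon)R$. For the largest element $t$ of $\T_m$, we use $2\Delta_t-\Delta_{t-1}\le2\Delta_t$. Adding over the at most $M$ labels proves the lemma.
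\end{proof}

The remaining three lemmas are specific to clustering. The first checks the descent conditions. Its decrease estimate is the one from \cite[Lemma~1]{gbc}.

\begin{lemma}\label{lm:gradient}
In the setting of Theorem~\ref{thm:main}, $\{(x_t,C_t)\}$ is a descent sequence with ratio $(2-\alpha L)/6$, for the $M$ functions $J(\cdot,C)$ that occur. Moreover,
\begin{equation}\label{eq:decrease}
F(x_{t+1})\le F(x_t)-c\|G_t\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By the descent lemma for functions with Lipschitz gradient, and by \eqref{eq:U},
\begin{equation*}
F(x_{t+1})\le J(x_{t+1},C_{t+1})\le J(x_t,C_{t+1})-c\|G_t\|^2=F(x_t)-c\|G_t\|^2\le J(x_t,C_t)-c\|G_t\|^2 .
\end{equation*}
This proves \eqref{eq:decrease}, and \eqref{eq:H1} with $a=c/\alpha^2=1/\alpha-L/2$. Also $\|\nabla J(x_{t+1},C_{t+1})\|\le(1/\alpha+L)\|x_{t+1}-x_t\|$, so \eqref{eq:H2} holds with $b=3/\alpha$.
\end{proof}

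The next lemma gives boundedness and identifies the limit, for any center update. Its first part follows the idea of \cite[Lemma~5]{gbc}.

\begin{lemma}\label{lm:limit}
Let Assumptions~\ref{as:order} and~\ref{as:convex} hold, and let $\{(x_t,C_t)\}$ satisfy \eqref{eq:assign}, with $C_0=C_1$.
\begin{enumerate}
\item If $J(x_t,C_t)$ is non-increasing, and $x_{t+1}(i)=x_t(i)$ whenever $C_{t+1}(i)=\emptyset$, then $x_t(i)\in Q$ for all $t$ and $i$.
\item If $\{(x_t,C_t)\}$ is a descent sequence for the functions $J(\cdot,C)$, and $x_t\to x_*$, then $(x_*,C_t)$ is a fixed point for all large $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $C_{t+1}(i)$ contains a point $y$, then $p_yf(x_{t+1}(i),y)\le J(x_{t+1},C_{t+1})\le F(x_0)$, so $x_{t+1}(i)\in Q$. Otherwise the center does not move. Part 1) follows by induction.

For part 2), let $C$ be a clustering with $C_{t+1}=C$ for infinitely many $t$. For these $t$, we have $C\in U_{x_t}$ and
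\begin{equation*}
J(z,C)\ge J(x_{t+1},C)+\langle\xi_{t+1},z-x_{t+1}\rangle\quad\text{for all }z,
\end{equation*}
where $\xi_{t+1}\to0$ by \eqref{eq:H2}. The functions $g(\cdot,y)$ and $J(\cdot,C)$ are continuous, so in the limit $C\in U_{x_*}$ and $x_*$ minimizes $J(\cdot,C)$. As there are finitely many clusterings, after some time only such $C$ occur.
\end{proof}

The last lemma counts large gradients without involving $\Gamma$. It applies, to each clustering separately, the classical two-phase argument for the gradient method on a convex function \cite{nesterov}.

\begin{lemma}\label{lm:count}
In the setting of Theorem~\ref{thm:main}, suppose that $R<\infty$. For each clustering $C$ and each $\epsilon>0$, at most $1+2R/(c\epsilon)$ iterations satisfy both $C_{t+1}=C$ and $\|G_t\|\ge\epsilon$.
\end{lemma}
\begin{proof}
Let $t_1<\dots<t_k$, $k\ge2$, be such iterations, and put $D_j=F(x_{t_j})-F(x_{t_k})=J(x_{t_j},C)-J(x_{t_k},C)$. For $j<k$, convexity and \eqref{eq:decrease} give
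\begin{equation*}
D_j\le R\|G_{t_j}\|,\qquad D_j-D_{j+1}\ge c\|G_{t_j}\|^2 .
\end{equation*}
Consequently $D_j\ge c\epsilon^2(k-j)>0$, $R>0$, and $D_j-D_{j+1}\ge cD_j^2/R^2$. The last inequality implies $D_1\le R^2/c$, and $1/D_{j+1}\ge1/D_j+c/R^2$ for $j\le k-2$. Hence $D_j\le R^2/(cj)$ for $j<k$, and therefore $j(k-j)\le R^2/(c\epsilon)^2$. For $j=\lfloor k/2\rfloor$ the left side is at least $(k-1)^2/4$, which gives the bound.
\end{proof}

The two theorems now follow.

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Inequality \eqref{eq:length} is trivial for $T=1$. For $T\ge2$, let $\Lambda=\sum_{t<T}\Delta_t$ and $R=\diam\{X_0,\dots,X_T\}$. Apply Lemma~\ref{lm:labels} with $\T=\{1,\dots,T-1\}$ and $\epsilon=\theta/(2M)$. Its left side equals $\Lambda-2\Delta_0+\Delta_{T-1}$, so
\begin{equation*}
\Lambda-2R\le\frac\Lambda2+\frac M\theta A_n(\epsilon)R+2MR .
\end{equation*}
Thus $\Lambda\le(10M/\theta)A_n(\epsilon)R\le\Gamma(n,M,\theta)R$, which is \eqref{eq:length}. In particular, a bounded descent sequence has finite length and converges.

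It remains to exclude an unbounded sequence that satisfies $\|X_t\|\le r$ infinitely often, for some $r>0$. Since the $E_m$ are non-negative, \eqref{eq:H1} gives $\Delta_t\to0$. For such a sequence we could therefore choose times $1\le s_1<e_1<s_2<e_2<\dots$ such that $\|X_{s_j}\|\le r$, the time $e_j$ is the first after $s_j$ with $\|X_{e_j}\|>2r$, and $\Delta_t\le r/2$ for $t\ge s_1-1$. For $k\ge1$, put
\begin{equation*}
\T=\bigcup_{j=1}^k\{s_j,\dots,e_j-1\},\qquad W=\sum_{t\in\T}\Delta_t\ge kr .
\end{equation*}
The points $X_t$, $t\in\T$, have diameter at most $4r$, and form a sequence of length at most $W+4kr\le5W$. Furthermore,
\begin{equation*}
\sum_{t\in\T}(2\Delta_t-\Delta_{t-1})\ge W-\sum_{j=1}^k\Delta_{s_j-1}\ge\frac W2 .
\end{equation*}
Lemma~\ref{lm:labels} with $\epsilon=\theta/(20M)$ gives $W/4\le4MA_n(\epsilon)r/\theta+Mr$. The right side does not depend on $k$, which contradicts $W\ge kr$ for large $k$.
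\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lm:gradient} and Theorem~\ref{thm:descent} give the dichotomy, statement 1), and convergence to some $x_*$. Part 2) of Lemma~\ref{lm:limit} completes statement 2). The update \eqref{eq:step} does not move the center of an empty cluster, so part 1) of that lemma gives $R\le\sqrt K\diam Q$, which is finite under Assumption~\ref{as:coercive}.

The explicit bound in statement 3) follows by summing Lemma~\ref{lm:count} over the $M$ clusterings. Moreover,
\begin{equation*}
\epsilon\cdot\#\{t:\|G_t\|\ge\epsilon\}\le\sum_t\min\{\epsilon,\|G_t\|\},
\end{equation*}
and the right side tends to zero with $\epsilon$, by statement 1) and dominated convergence.

Finally, $F$ is continuous, so by \eqref{eq:decrease} the gaps $F(x_t)-F(x_*)$ are non-negative and non-increasing. For large $t$, statement 2) gives $C_{t+1}\in U_{x_*}$, and then \eqref{eq:U} and convexity yield
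\begin{equation*}
F(x_t)-F(x_*)=J(x_t,C_{t+1})-J(x_*,C_{t+1})\le R\|G_t\|.
\end{equation*}
So the gaps are summable. A non-increasing summable sequence is $o(1/t)$, which proves statement 4).
\end{proof}

\section{Center update analysis}\label{sec:updates}

The proof in \cite{gbc} relies on the fact that, near the limit, a gradient step does not increase the Euclidean distance to it. Our proof does not use this property, so the center update can be changed. Theorem~\ref{thm:descent} and Lemma~\ref{lm:limit} immediately give the following.

\begin{corollary}\label{cor:general}
Let Assumptions~\ref{as:order}, \ref{as:convex} and~\ref{as:coercive} hold. Combine \eqref{eq:assign} with any center update that leaves the centers of empty clusters in place and makes $\{(x_t,C_t)\}$ a descent sequence with ratio $\theta$, for the functions $J(\cdot,C)$. Then the centers converge to a fixed point, and
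\begin{equation*}
\sum_{t=0}^\infty\|x_{t+1}-x_t\|\le\Gamma(Kd,K^N,\theta)\sqrt K\diam Q .
\end{equation*}
\end{corollary}

\subsection{Case study: Cluster-dependent and preconditioned steps}

Let $H_t$ be a symmetric block diagonal matrix, with one $d\times d$ block per center, and consider
\begin{equation}\label{eq:precond}
x_{t+1}=x_t-H_t^{-1}G_t .
\end{equation}
The matrices $H_t$ need not converge or vary slowly.

\begin{lemma}\label{lm:precond}
Let Assumptions~\ref{as:order}--\ref{as:coercive} hold. Suppose that, for some $\mu,\nu,\tau>0$ and all $t$, the eigenvalues of $H_t$ lie in $[\mu,\nu]$ and
\begin{equation}\label{eq:armijo}
J(x_{t+1},C_{t+1})\le J(x_t,C_{t+1})+\tau\langle G_t,x_{t+1}-x_t\rangle .
\end{equation}
Then Corollary~\ref{cor:general} applies to \eqref{eq:precond}, with $\theta=\min\{1,\tau\mu/(\nu+L)\}$.
\end{lemma}
\begin{proof}
We have $G_t=-H_t(x_{t+1}-x_t)$. Hence \eqref{eq:armijo} and \eqref{eq:U} give \eqref{eq:H1} with $a=\tau\mu$, and Assumption~\ref{as:smooth} gives \eqref{eq:H2} with $b=\nu+L$. Centers of empty clusters stay in place because $H_t$ is block diagonal.
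\end{proof}

\begin{exmp}
Suppose that each $\nabla f(\cdot,y)$ is $L$-Lipschitz. Let block $i$ of $H_t$ be the identity times $L\sum_{y\in C_{t+1}(i)}p_y$, or times $L$ if the cluster is empty. The descent lemma, applied to each cluster, gives \eqref{eq:armijo} with $\tau=1/2$, and we may take $\mu=L\min_yp_y$ and $\nu=L$. For uniform weights, this is the generalized Lloyd algorithm of \cite{ding}, with step-size $1/L$ and reassignment at every iteration. For convex coercive losses, its iterates therefore have finite length and converge to a fixed point.
\end{exmp}

\subsection{Case study: Non-smooth losses}

Non-smooth losses, such as the $K$-medians loss $f(u,y)=\|u-y\|$, are excluded in \cite{gbc}. They can be treated by the implicit form of \eqref{eq:step},
\begin{equation}\label{eq:prox}
x_{t+1}=\argmin_{z\in\R^{Kd}}\Big\{J(z,C_{t+1})+\frac1{2\alpha}\|z-x_t\|^2\Big\},
\end{equation}
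at the price of solving one strongly convex problem per cluster.

\begin{lemma}
Let Assumptions~\ref{as:order}, \ref{as:convex} and~\ref{as:coercive} hold. For every $\alpha>0$, Corollary~\ref{cor:general} applies to \eqref{eq:prox}, with $\theta=1/2$.
\end{lemma}
\begin{proof}
Comparing the minimizer with $z=x_t$ and using \eqref{eq:U} gives \eqref{eq:H1} with $a=1/(2\alpha)$. The optimality condition $(x_t-x_{t+1})/\alpha\in\partial J(x_{t+1},C_{t+1})$ gives \eqref{eq:H2} with $b=1/\alpha$. The problem separates over the centers, so those of empty clusters do not move.
\end{proof}

\subsection{Case study: Momentum}

With $x_{-1}=x_0$, consider the heavy ball update
\begin{equation}\label{eq:momentum}
x_{t+1}=x_t-\alpha G_t+\beta(x_t-x_{t-1}).
\end{equation}
The cost need not decrease along \eqref{eq:momentum}. We therefore apply Theorem~\ref{thm:descent} to the usual Lyapunov function of this method, see, e.g., \cite{ipiano}.

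\begin{lemma}
Let Assumptions~\ref{as:order}--\ref{as:coercive} hold, and let $\beta\in[0,1)$ and $0<\alpha<2(1-\beta)/L$. Then the centers generated by \eqref{eq:assign} and \eqref{eq:momentum} have finite length and converge to a fixed point.
\end{lemma}
\begin{proof}
Put $w_t=x_t-x_{t-1}$ and $X_t=(x_t,w_t)\in\R^{2Kd}$. Define the positive constants and convex functions
\begin{equation*}
\eta=\frac1{2\alpha}-\frac L4,\qquad a_0=\frac{1-\beta}{2\alpha}-\frac L4,\qquad E_C(x,w)=J(x,C)+\eta\|w\|^2 .
\end{equation*}
We have $\alpha G_t=\beta w_t-w_{t+1}$. The descent lemma, \eqref{eq:U} and the inequality $2\langle w_t,w_{t+1}\rangle\le\|w_t\|^2+\|w_{t+1}\|^2$ give
\begin{equation*}
J(x_{t+1},C_{t+1})\le J(x_t,C_t)+(\eta-a_0)\|w_t\|^2-(\eta+a_0)\|w_{t+1}\|^2 .
\end{equation*}
Since $\Delta_t^2=\|w_{t+1}\|^2+\|w_{t+1}-w_t\|^2\le3(\|w_t\|^2+\|w_{t+1}\|^2)$, condition \eqref{eq:H1} holds with $a=a_0/3$. Next, $\alpha\|G_t\|\le\beta\|w_{t+1}-w_t\|+(1-\beta)\|w_{t+1}\|\le\Delta_t$. Hence \eqref{eq:H2} holds with $b=1/\alpha+L+2\eta$.

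By \eqref{eq:H1}, both $J(x_t,C_t)$ and $\eta\|w_t\|^2$ are at most $F(x_0)$. Thus $x_s(i)\in Q$ whenever $s=0$ or $C_s(i)\ne\emptyset$. If cluster $i$ is empty at the times $s+1,\dots,t$, then $w_j(i)=\beta w_{j-1}(i)$ at these times $j$, and so $\|x_t(i)-x_s(i)\|\le\beta\|w_s\|/(1-\beta)$. It follows that $\{X_t\}$ is bounded. By Theorem~\ref{thm:descent}, $\{x_t\}$ has finite length and a limit $x_*$, and $G_t\to0$. For any clustering $C$ that occurs infinitely often, continuity gives $C\in U_{x_*}$ and $\nabla J(x_*,C)=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We strengthened the convergence theorem for gradient based clustering to a uniform bound on the length of the trajectory, under weaker hypotheses and for the full range of step-sizes. The resulting summability of the gradients is optimal. The argument uses only convexity, the finiteness of the set of clusterings, and two standard descent conditions, so it also covers preconditioned, proximal and momentum updates. The constant $\Gamma$ is far too large for numerical use, and we do not claim that it is sharp. Its true growth in the dimension and in the number of data points remains open. As in \cite{gbc}, the limit is a fixed point, which need not be a local minimizer of $F$ \cite{lmt}.

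\begin{thebibliography}{99}

\bibitem{lloyd} S.~Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Transactions on Information Theory}, vol.~28, no.~2, pp.~129--137, 1982.

\bibitem{banerjee} A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh, ``Clustering with Bregman divergences,'' \emph{Journal of Machine Learning Research}, vol.~6, pp.~1705--1749, 2005.

\bibitem{huberclust} A.~K. Pediredla and C.~S. Seelamantula, ``A Huber-loss-driven clustering technique and its application to robust cell detection in confocal microscopy images,'' in \emph{International Symposium on Image and Signal Processing and Analysis}, 2011, pp.~501--506.

\bibitem{gbc} A.~Armacki, D.~Bajovic, D.~Jakovetic, and S.~Kar, ``Gradient based clustering,'' in \emph{International Conference on Machine Learning}, 2022. arXiv:2202.00720.

\bibitem{karswenson} S.~Kar and B.~Swenson, ``Clustering with distributed data,'' arXiv:1901.00214, 2019.

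\bibitem{dgc} A.~Armacki, D.~Bajovi\'c, D.~Jakoveti\'c, and S.~Kar, ``A unified framework for center-based clustering of distributed data,'' arXiv:2402.01302, 2024.

\bibitem{dgcinit} A.~Armacki, H.~Sharma, D.~Bajovi\'c, D.~Jakoveti\'c, M.~Chakraborty, and S.~Kar, ``Distributed gradient clustering: Convergence and the effect of initialization,'' arXiv:2603.20507, 2026.

\bibitem{ding} L.~Ding, Z.~Chen, X.~Wang, and W.~Yin, ``Efficient algorithms for sum-of-minimum optimization,'' arXiv:2402.07070, 2024.

\bibitem{lmt} M.~Li, M.~R. Metel, and A.~Takeda, ``Modified K-means algorithm with local optimality guarantees,'' in \emph{International Conference on Machine Learning}, 2025. arXiv:2506.06990.

\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods,'' \emph{Mathematical Programming}, vol.~137, pp.~91--129, 2013.

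\bibitem{bdlm} J.~Bolte, A.~Daniilidis, O.~Ley, and L.~Mazet, ``Characterizations of {\L}ojasiewicz inequalities: Subgradient flows, talweg, convexity,'' \emph{Transactions of the American Mathematical Society}, vol.~362, pp.~3319--3363, 2010.

\bibitem{mp} P.~Manselli and C.~Pucci, ``Maximum length of steepest descent curves for quasi-convex functions,'' \emph{Geometriae Dedicata}, vol.~38, pp.~211--227, 1991.

\bibitem{dddl} A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant, ``Rectifiability of self-contracted curves in the Euclidean space and applications,'' \emph{Journal of Geometric Analysis}, vol.~25, pp.~1211--1239, 2015.

\bibitem{st} E.~Stepanov and Y.~Teplitskaya, ``Self-contracted curves have finite length,'' \emph{Journal of the London Mathematical Society}, vol.~96, pp.~455--481, 2017.

\bibitem{ddd} A.~Daniilidis, R.~Deville, and E.~Durand-Cartagena, ``Metric and geometric relaxations of self-contracted curves,'' \emph{Journal of Optimization Theory and Applications}, vol.~182, pp.~81--109, 2019.

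\bibitem{gbr} C.~Gupta, S.~Balakrishnan, and A.~Ramdas, ``Path length bounds for gradient descent and flow,'' \emph{Journal of Machine Learning Research}, vol.~22, pp.~1--63, 2021.

\bibitem{bd} A.~B\"ohm and A.~Daniilidis, ``Ubiquitous algorithms in convex optimization generate self-contracted sequences,'' arXiv:2003.04201, 2020.

\bibitem{ryu} E.~K. Ryu, ``Nesterov flow may travel infinitely long to converge to a minimizer,'' arXiv:2604.06651, 2026.

\bibitem{nesterov} Y.~Nesterov, ``How to make the gradients small,'' \emph{Optima}, no.~88, pp.~10--11, 2012.

\bibitem{ipiano} P.~Ochs, Y.~Chen, T.~Brox, and T.~Pock, ``iPiano: Inertial proximal algorithm for nonconvex optimization,'' \emph{SIAM Journal on Imaging Sciences}, vol.~7, no.~2, pp.~1388--1419, 2014.

\end{thebibliography}

\appendix

Here we show that the decay established in Theorem~\ref{thm:main} is the best possible, already under the hypotheses of \cite{gbc}.

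\begin{lemma}\label{lm:sharp}
Let $\alpha>0$, and let $\{\lambda_t\}$ be a positive, non-increasing, summable sequence. There is an instance with $d=1$, $N=K=2$ and $g(u,y)=|u-y|$, satisfying Assumptions~\ref{as:order}--\ref{as:coercive} and the co-coercivity assumption of \cite{gbc} with $L=1/\alpha$, and an initialization, for which $\|G_t\|=\lambda_t$ and
\begin{equation*}
F(x_t)-F(x_*)\ge\alpha\sum_{s>t}\lambda_s^2\qquad\text{for all }t\ge0 .
\end{equation*}
\end{lemma}
\begin{proof}
The numbers $r_t=\alpha\sum_{s\ge t}\lambda_s$ decrease strictly to zero. Let $\psi:\R\to\R$ be the odd function that satisfies $\psi(r_t)=\lambda_t$, is affine on each $[r_{t+1},r_t]$, and is constant on $[r_0,\infty)$. It is continuous at zero, and its slope on $[r_{t+1},r_t]$ is $(\lambda_t-\lambda_{t+1})/(\alpha\lambda_t)\in[0,1/\alpha]$. So $\psi$ is non-decreasing and $1/\alpha$-Lipschitz. Take $\D=\{0,3r_0\}$, equal weights, and
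\begin{equation*}
f(u,y)=2\int_0^{|u-y|}\psi(v)\,dv .
\end{equation*}
This loss is convex, coercive and increasing in $g$, and $p_y\nabla f(u,y)=\psi(u-y)$. The functions $\psi(u)$ and $\psi(u-3r_0)$ vary only on the disjoint intervals $[-r_0,r_0]$ and $[2r_0,4r_0]$, so their sum is also $1/\alpha$-Lipschitz. Hence, for every $C$, coordinate $i$ of $\nabla J(x,C)$ is a non-decreasing, $1/\alpha$-Lipschitz function of $x(i)$ alone. This gives Assumption~\ref{as:smooth} and co-coercivity, with $L=1/\alpha$.

Start from $x_0=(r_0,3r_0)$. If $x_t=(r_t,3r_0)$, then $C_{t+1}=(\{0\},\{3r_0\})$ and $G_t=(\lambda_t,0)$, so $x_{t+1}=(r_{t+1},3r_0)$. By induction, $\|G_t\|=\lambda_t$ for all $t$, and $x_*=(0,3r_0)$. Finally,
\begin{equation*}
F(x_t)-F(x_*)=\int_0^{r_t}\psi(v)\,dv\ge\sum_{s\ge t}\alpha\lambda_s\lambda_{s+1}\ge\alpha\sum_{s>t}\lambda_s^2 .\qedhere
\end{equation*}
\end{proof}

\begin{remark}
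Take $\lambda_t=(t+1)^{-1-\delta}$, with $\delta>0$ arbitrarily small. Then $\lfloor\epsilon^{-1/(1+\delta)}\rfloor$ iterations have $\|G_t\|\ge\epsilon$, and the cost gap is at least of order $t^{-1-2\delta}$. So the exponents in statements 3) and 4) of Theorem~\ref{thm:main} cannot be improved.
\end{remark}

\end{document}
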